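# A Short Proof of a Sufficient Condition for Learning Unbounded Unions of Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of a theorem of Okayama, Yoshinaka, Otaki and Yamamoto: if a class of languages has a suitable refinement operator and is compact with respect to containment, then its finite unions are identifiable in the limit from positive data. Our learner outputs the first finite set of hypotheses that covers the data, but ceases to cover them when any one member is replaced by its refinements. Two short lemmas show that this learner is correct. No other learnability theorem is used, and two assumptions of the original statement turn out to be unnecessary.

## 1 Introduction

In this paper, we simplify the proof of a sufficient condition for learning arbitrary finite unions of languages from positive data.

In the model of Gold (1967), a learner reads the elements of an unknown language one at a time and must eventually settle on a correct description of it. When the target is a union of languages from a class $\mathcal C$, it matters whether the number of components is bounded. A property of $\mathcal C$ called finite elasticity makes bounded unions learnable (Wright, 1989; Motoki, Shinohara, and Wright, 1991). Unbounded unions are harder: those of pattern languages, for instance, are not learnable, although the bounded ones are (Shinohara and Arimura, 2000).

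Okayama et al. (2014, Theorem 26) proved that unbounded unions are learnable under Conditions 2 and 3 below. They lift a refinement operator from single hypotheses to finite sets of hypotheses and show that the lifted operator can reach every smaller union. They then apply a learnability theorem of Ouchi and Yamamoto (2010). A journal treatment of this line of work is Ouchi et al. (2017).

Our proof rests on the observation that a learner does not have to reach the target by refinement. It can enumerate all finite sets of hypotheses, and a single refinement step suffices to recognize a correct one in the limit.

Section 2 fixes the definitions. Section 3 contains the proof and compares it with earlier work, and Section 4 closes the paper.

## 2 Preliminaries

### Gold-style Learning from Positive Data

A *concept class* $(\mathcal C,\mathcal H,L(\cdot))$ over a recursively enumerable set $X$ of objects consists of a nonempty recursively enumerable set $\mathcal H$ of *hypotheses*, a mapping $L:\mathcal H\to 2^X$ for which $x\in L(h)$ is decidable given $x$ and $h$, and the class $\mathcal C=\{L(h)\mid h\in\mathcal H\}$.

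A *positive presentation* of $C\subseteq X$ is an infinite sequence $e_1,e_2,\ldots$ with $\{e_1,e_2,\ldots\}=C$. In particular, only nonempty languages have one. A concept class is *identifiable from positive data* if there is an algorithm that outputs a hypothesis after each example and has the following property: on every positive presentation of every $C\in\mathcal C$, its outputs are eventually equal to a single $h$ with $L(h)=C$.

For finite $P\subseteq\mathcal H$, put $L(P)=\bigcup_{p\in P}L(p)$. Let $\mathcal H^*$ be the set of nonempty finite subsets of $\mathcal H$, and let $\mathcal C^*=\{L(P)\mid P\in\mathcal H^*\}$. Then $(\mathcal C^*,\mathcal H^*,L(\cdot))$ is the concept class of *unbounded unions*.

### Refinement Operators

We keep the labels of Okayama et al. (2014).

**Definition 1** (Ouchi and Yamamoto, 2010). A *refinement operator* is a mapping $\rho:\mathcal H\to2^{\mathcal H}$ with the properties below, where a *$\rho$-chain* is a sequence $h_1,h_2,\ldots$ with $h_{i+1}\in\rho(h_i)$ at every step.

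- [R-1] Each $\rho(h)$ is recursively enumerable.
- [R-2] If $g\in\rho(h)$, then $L(g)\subseteq L(h)$.
- [R-3] No $\rho$-chain visits a hypothesis twice.

The theorem of Okayama et al. assumes the next two conditions.

**Condition 2.**

- [A-1] (Local finiteness) Each $\rho(h)$ is a finite set, which can be computed from $h$.
- [A-2] (Semantic completeness) If $D\in\mathcal C$ and $D\subsetneq L(h)$, then some finite $\rho$-chain leads from $h$ to a hypothesis for $D$.
- [A-3] There is a finite $T\subseteq\mathcal H$ such that every language in $\mathcal C$ has a hypothesis on a $\rho$-chain starting in $T$.
- [A-4] There is no infinite $\rho$-chain whose members all have the same language.

**Condition 3.**

- [C-1] The mapping $L:\mathcal H\to\mathcal C$ is a bijection.
- [C-2] (Compactness with respect to containment) If $h\in\mathcal H$, $P\in\mathcal H^*$ and $L(h)\subseteq L(P)$, then $L(h)\subseteq L(p)$ for some $p\in P$.

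## 3 Learning Unbounded Unions of Languages with One Refinement Step

Throughout the proof, $(\mathcal C,\mathcal H,L(\cdot))$ satisfies [C-2], and $\rho$ is a refinement operator on it satisfying [A-1], [A-2] and [A-4].

### Tight Sets of Hypotheses

**Definition 4.** For $p\in P\in\mathcal H^*$, let $P[p]=(P\setminus\{p\})\cup\rho(p)$. We call $P$ *tight for* a set $S\subseteq X$ if
$$S\subseteq L(P)\qquad\text{and}\qquad S\not\subseteq L(P[p])\ \text{ for every }p\in P .$$

**Example 5.** Consider the quadrants $L(\langle m,n\rangle)=\{(x,y)\in\mathbb Q^2\mid x\ge m,\ y\ge n\}$ for positive integers $m,n$, with $\rho(\langle m,n\rangle)=\{\langle m+1,n\rangle,\langle m,n+1\rangle\}$, as in Okayama et al. (2014). Let $S=\{(1,2),(2,1)\}$. The set $\{\langle1,1\rangle\}$ covers $S$ but is not tight for it, since the two refinements of $\langle1,1\rangle$ together still cover $S$. The set $\{\langle1,2\rangle,\langle2,1\rangle\}$ is tight for $S$.

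### Proving Learnability of Unbounded Unions

**Lemma 6.** If $P$ is tight for $C\in\mathcal C^*$, then $L(P)=C$.

*Proof.* Since $C\subseteq L(P)$, it suffices to show $L(p)\subseteq C$ for each $p\in P$. Choose $x\in C\setminus L(P[p])$. As $C\in\mathcal C^*$, there is $q\in\mathcal H$ with $x\in L(q)\subseteq C$. By [C-2], $L(q)$ is contained in the language of some member of $P$. That member is $p$, because no other member covers $x$.

If $L(q)\subsetneq L(p)$, then [A-2] gives a $\rho$-chain from $p$ to a hypothesis for $L(q)$. Its second member $g\in\rho(p)$ satisfies $x\in L(q)\subseteq L(g)$ by [R-2], contrary to the choice of $x$. Hence $L(p)=L(q)\subseteq C$. □

**Lemma 7.** For every nonempty $C\in\mathcal C^*$, some $P\in\mathcal H^*$ is tight for $C$.

*Proof.* Call a hypothesis $p$ *strict* if $L(g)\subsetneq L(p)$ for all $g\in\rho(p)$. Every language in $\mathcal C$ has a strict hypothesis: start from any hypothesis for it, and pass to a refinement with the same language for as long as possible. This process stops by [A-4].

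We may therefore choose a smallest set $P$ of strict hypotheses with $L(P)=C$. Let $p\in P$. No $g\in P[p]$ satisfies $L(p)\subseteq L(g)$, since strictness excludes $g\in\rho(p)$ and the minimality of $P$ excludes $g\in P\setminus\{p\}$. If $P[p]\neq\emptyset$, then [C-2] gives $L(p)\not\subseteq L(P[p])$, and so $C\not\subseteq L(P[p])$. If $P[p]=\emptyset$, the same conclusion holds because $C\ne\emptyset$. □

**Theorem 8 (Main Result).** Let $(\mathcal C,\mathcal H,L(\cdot))$ satisfy [C-2] and admit a refinement operator satisfying [A-1], [A-2] and [A-4]. Then $(\mathcal C^*,\mathcal H^*,L(\cdot))$ is identifiable from positive data. In particular, this holds under Conditions 2 and 3.

*Proof.* Fix a computable enumeration $P_1,P_2,\ldots$ of $\mathcal H^*$, with repetitions allowed. The learner is as follows.

> Having seen $S_n=\{e_1,\ldots,e_n\}$, output the first of $P_1,\ldots,P_n$ that is tight for $S_n$. If there is none, output $P_1$.

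By [A-1], each output is computed by finitely many membership tests.

Let $e_1,e_2,\ldots$ be a positive presentation of $C\in\mathcal C^*$. By Lemma 7, there is a least $k$ such that $P_k$ is tight for $C$. By Lemma 6, $L(P_k)=C$.

For any fixed $Y\subseteq X$ and all sufficiently large $n$, we have $S_n\subseteq Y$ if and only if $C\subseteq Y$, because the sets $S_n$ increase to $C$. The tightness of $P_1,\ldots,P_k$ depends on only finitely many such inclusions. So for all sufficiently large $n\ge k$, each of $P_1,\ldots,P_k$ is tight for $S_n$ exactly when it is tight for $C$, and the learner outputs $P_k$. □

### Comparison with Earlier Results

The proof of Okayama et al. (2014) consists of eight lemmas (their Lemmas 13, 14, 17, 19 and 22–25) and the theorem of Ouchi and Yamamoto (2010), which is quoted there without proof. The argument above dispenses with:

- the decision procedure for inclusion between languages, and the reduce operator built on it;
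- the refinement operator on $\mathcal H^*$ and the verification of its seven properties, including the induction on refinement distances that establishes semantic completeness;
- the quoted theorem and its search procedure for minimal languages.

This comparison concerns the 2014 paper, as the full text of Ouchi et al. (2017) was not available to us.

Several ingredients come from earlier work. Replacing $P$ by $P[p]$ is one of the two moves of the lifted operator of Okayama et al., and our Lemma 7 uses compactness in the same way as their Lemma 22. Compactness with respect to containment, and the idea of tightening each member of a union against the examples that only it covers, come from the work of Arimura, Shinohara, and Otsuki (1994) on bounded unions.

The learner follows Gold's identification by enumeration, in the form that Angluin (1980) developed for positive data. Indeed, if $P$ is tight for $C$, then choosing one point from each $C\setminus L(P[p])$ yields a finite *tell-tale* $W$ in her sense. For if $D\in\mathcal C^*$ and $W\subseteq D\subseteq C$, then $P$ is tight for $D$, and Lemma 6 gives $D=C$. Angluin's theorem is not needed, since convergence was proved directly.

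Theorem 8 assumes neither [A-3] nor [C-1], and it applies to strictly more classes than the original statement.

**Example 9.** Let $\mathcal H=\mathbb N$, $L(n)=\{n\}$ and $\rho(n)=\emptyset$. Theorem 8 applies, and $\mathcal C^*$ is the class of nonempty finite subsets of $\mathbb N$. No refinement operator for $\mathcal C$ satisfies [A-3], since by [R-2] finitely many singletons would then cover $\mathbb N$.

## 4 Concluding Remarks

We have derived the theorem of Okayama et al. from the definitions, using two facts: every nonempty finite union has a tight set of hypotheses, and every such set describes that union exactly. Neither a finite initial hypothesis set nor uniqueness of hypotheses is required. Like the original theorem, the result concerns identifiability and gives no bound on running time. A search guided by refinement may still be preferable when efficiency matters.
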